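# Generalization Bounds below $N^{-1/2}$: Relative Deviations, Small Deviations and Sample Deletion

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine when, and at what price, the empirical risks of $N$ i.i.d. samples approach the expected risks faster than $N^{-1/2}$. We first prove a Bennett-type generalization bound for real-valued classes that is optimal, up to absolute constants, for every fat-shattering profile and every relative tolerance above $N^{-1/2}$. We then characterize the faster rates for every bounded class. For $1<\gamma<2$, the symmetric convex hull of the class has uniform entropy number $O(\xi^{-\gamma})$ if and only if the rates $k^{1/2-1/\gamma}N^{-1/2}$, $1\le k\le N/4$, are attained in any one of three senses: with probability $e^{-k}$, after deleting $\sqrt{kN}$ samples, or up to a relative error $\sqrt{k/N}$. All three trade-offs have matching lower bounds.

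## 1 Introduction

Generalization bounds control the largest gap between the empirical and the expected risks over a function class. For classes of moderate entropy, this gap is $O(N^{-1/2})$ [Van der Vaart and Wellner, 1996]. Starting from Bennett's inequality, Zhang [2013] proposed bounds of order $N^{-1/\gamma}$ with $\gamma<2$, and argued that the rate improves as the deviation grows.

### 1.1 Motivation

At a fixed confidence level, such a bound is impossible: the central limit theorem excludes it even for one function of positive variance. In Zhang's argument, $\gamma$ depends on the deviation and tends to $2$ as the deviation vanishes. The underlying question remains, however. Is there a precise sense in which i.i.d. samples attain the rate $N^{-1/\gamma}$, and which property of the class determines $\gamma$?

### 1.2 Overview of Main Results

We give three answers. Let $1<\gamma<2$ and

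$$r_N(k):=k^{\frac12-\frac1\gamma}N^{-\frac12},\qquad 1\le k\le N,$$

which decreases from $N^{-1/2}$ to $N^{-1/\gamma}$.

1. **Relative deviations.** If the class has uniform entropy number $O(\xi^{-\gamma})$, then with high probability every $f$ in it satisfies $|\mathrm Ef-\mathrm E_Nf|\le\sqrt{k/N}\,\mathrm E|f|+O(r_N(k))$. This is one case of an optimal formula for arbitrary complexity profiles (Theorems 4.1 and 4.2).
2. **Small deviations.** If the symmetric convex hull satisfies the same entropy bound, then the gap itself is $O(r_N(k))$ with probability at least $e^{-k}$ (Theorem 5.1).
3. **Sample deletion.** Under the latter condition, the gap of a typical sample becomes $O(r_N(k))$ after $\sqrt{kN}$ points are deleted (Theorem 5.2).

Conversely, each of these conclusions for the hull implies its entropy bound (Theorem 6.1).

### 1.3 Organization of the Paper

Section 2 fixes notation and reviews earlier work. Sections 3 and 4 contain the deviation inequalities and the generalization bounds. Section 5 treats small deviations and deletion, Section 6 gives the characterization, and Section 7 concludes. The longer proofs are in the appendix.

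## 2 Preliminaries

### 2.1 Problem Setup

Let $\mathcal F$ be a countable class of measurable functions from $\mathcal Z$ to $[-1,1]$, such as a loss class. Let $\mathbf z_1,\dots,\mathbf z_N$ be i.i.d. with distribution $P$ and empirical measure $P_N$. We write $Qf=\int f\,dQ$ and

$$\mathrm Ef:=Pf,\qquad \mathrm E_Nf:=P_Nf,\qquad \Delta_N:=\sup_{f\in\mathcal F}|\mathrm Ef-\mathrm E_Nf|.$$

For $S\subset\{1,\dots,N\}$, the empirical measure of $\{\mathbf z_n\}_{n\in S}$ is $P_S$.

The *hull* $\mathcal H$ is the symmetric convex hull of $\mathcal F\cup\{1\}$. Replacing $\mathcal F$ by $\mathcal H$ does not change $\Delta_N$. Results for countable classes apply to $\mathcal H$ by passing to rational combinations.

The letters $C,c$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

### 2.2 Complexity Measures of Function Classes

The covering number $\mathcal N(\mathcal F,\xi,L_p(Q))$ is the least number of balls of radius $\xi$, centered in $\mathcal F$, that cover $\mathcal F$. The uniform entropy number (UEN) $\ln\mathcal N_p(\mathcal F,\xi,N)$ is the supremum of its logarithm over empirical measures $Q$ on $N$ points.

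Points $\mathbf z_1,\dots,\mathbf z_m$ are *$t$-shattered* if there are levels $a_i$ such that, for each $\sigma\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies $\sigma_i(f(\mathbf z_i)-a_i)\ge t$ for all $i$. The largest such $m$ is $\operatorname{fat}(\mathcal F,t)$. It does not increase if we subtract a fixed function or clip values to a fixed interval.

There are at least $e^{m/8}$ sign vectors with pairwise Hamming distances above $m/4$. Therefore

$$\operatorname{fat}(\mathcal F,t)\le 8\sup_N\ln\mathcal N_1(\mathcal F,t/4,N).\tag{1}$$

A *profile* is a nonincreasing function $d:(0,1]\to[1,\infty]$. We say that $\mathcal F$ has profile $d$ if $\operatorname{fat}(\mathcal F,t)\le d(t)$ for all $t\in(0,1]$.

### 2.3 Classical Results

Rudelson and Vershynin [2006], building on Alon et al. [1997] and Mendelson and Vershynin [2003], bounded the expected gap by $CN^{-1/2}\int_0^1\sqrt{d(t)}\,dt$. Aiyer et al. [2026] and Alon et al. [2026] study such additive bounds at the optimal shattering scale.

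Relative deviations are well understood for VC and pseudo-dimension classes [Vapnik, 1998, Li et al., 2001]. For $[0,1]$-valued classes with UEN $O(\xi^{-\gamma})$ and risks at most $L$, localization by the variance gives the order

$$L^{(2-\gamma)/4}N^{-1/2}+N^{-2/(2+\gamma)}\tag{2}$$

[Bartlett et al., 2005, Giné and Koltchinskii, 2006, Van der Vaart and Wellner, 2011]. For a fixed relative error and $\gamma>1$, the better exponent $1/\gamma$ can be obtained up to logarithms by integrating margin bounds such as those of Bartlett [1998] and Anthony and Bartlett [2000].

For Gaussian measures, Kuelbs and Li [1993] and Li and Linde [1999] linked small deviations to entropy; see also Mourtada [2026]. Mogulskii [1979] treated the empirical distribution function. We know of no earlier finite-sample counterpart for general classes that reaches probabilities as small as $e^{-N}$.

Specially constructed point sets beat $N^{-1/2}$ by discrepancy methods [Matoušek, 1995, Karnin and Liberty, 2019]. Dwivedi et al. [2019] and Smirnov and Vershynin [2025] improve i.i.d. samples for boxes or intervals by discarding or moving points.

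## 3 Bennett-type Deviation Inequalities

We begin with a local entropy inequality. For a finitely supported probability measure $Q$, $t>0$ and $0<s\le1$, define

$$\mathcal F(t,s):=\{f\in\mathcal F:\ Q\min(1,f^2/t^2)\le s\}.$$

**Theorem 3.1** *We have*

$$\ln\mathcal N\big(\mathcal F(t,s),Ct\sqrt s,L_2(Q)\big)\le C\ln(e/s)\sum_{j\ge0}(j+1)\operatorname{fat}(\mathcal F,2^jt).\tag{3}$$

The case $s=1$ is a form of the result of Rudelson and Vershynin [2006], whose method we follow. The point of (3) is that the covering radius is $t\sqrt s$, while shattering is measured only at scales $t$ and above.

For $\eta>0$, define

$$\psi_\eta(y):=\frac{y\ln(1+\eta/\sqrt y)}{\ln(1+\eta)}\quad(0<y\le1),\qquad \psi_\eta(y):=1\quad(1\le y\le\infty),$$

$$\Psi_N(d,\eta):=\int_0^1\psi_\eta\big(d(t)/N\big)\,dt.$$

The function $\psi_\eta$ is nondecreasing and $\psi_\eta(y)/y$ is nonincreasing, so $\psi_\eta$ is subadditive. Also $\psi_{\eta/2}\le2\psi_\eta$.

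**Theorem 3.2** *Let $\mathcal F$ have profile $d$, let $\eta>0$, and put $K=1+\lceil\eta\rceil$. Fix $N$ blocks of $K$ points, and let $Q$ be the empirical measure of all $KN$ points. Choose one point from each block, uniformly and independently, and let $\widehat Q$ be the empirical measure of the chosen points. For $x\ge0$, with probability at least $1-e^{-x}$, every $f\in\mathcal F$ satisfies*

$$|\widehat Qf-Qf|\le\frac\eta4Q|f|+C\Psi_N(d,\eta)+\frac{Cx}{N\ln(1+\eta)}.$$

## 4 Bennett-type Generalization Bounds

### 4.1 Optimal Bounds for Every Profile

**Theorem 4.1** *Let $\mathcal F$ have profile $d$, and let $\eta>0$ and $0<\epsilon<1$. With probability at least $1-\epsilon$, every $f\in\mathcal F$ satisfies*

$$|\mathrm Ef-\mathrm E_Nf|\le\eta\,\mathrm E|f|+C\Psi_N(d,\eta)+\frac{C\ln(2/\epsilon)}{N\ln(1+\eta)}.\tag{4}$$

*If $\eta\le1$, then $\mathrm E|f|$ may be replaced by $L(f):=\min(\mathrm E|f|,\mathrm E_N|f|)$.*

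Without the term $\Psi_N$, this is what Bennett's inequality gives for one function. The next theorem shows that $\Psi_N$ is the exact cost of uniformity.

**Theorem 4.2** *For every profile $d$, every $N\ge64$ and every $\eta\ge N^{-1/2}$,*

$$c\,\Psi_N(d,\eta)\le\sup_{\mathcal F,P}\ \mathbb E\sup_{f\in\mathcal F}\big(|\mathrm Ef-\mathrm E_Nf|-\eta\,\mathrm E|f|\big)\le C\,\Psi_N(d,\eta),$$

*where the outer supremum is over all distributions and all classes with profile $d$.*

### 4.2 Alternative Expression and Faster Rate of Convergence

**Corollary 4.3** *Let $\mathcal F$ have profile $Dt^{-\gamma}$ with $D\ge1$ and $1<\gamma<2$, and put $x=\ln(2/\epsilon)$. With probability at least $1-\epsilon$, every $f\in\mathcal F$ satisfies, with $L=L(f)$,*

$$|\mathrm Ef-\mathrm E_Nf|\le C_\gamma\left(L^{1-\frac\gamma2}\sqrt{\frac DN}+\Big(\frac DN\Big)^{\frac1\gamma}+\sqrt{\frac{Lx}N}+\frac xN\right).\tag{5}$$

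*For nonnegative losses, the right-hand side with $L=\inf_f\mathrm Ef$ also bounds the excess risk of every empirical risk minimizer.*

**Proof.** For $\eta\le1$ and all $y>0$, we have $\psi_\eta(y)\le(2y/\eta)\ln(1+\eta/\sqrt y)$. A change of variables gives

$$\Psi_N\le2\eta\Big(\frac D{\eta^2N}\Big)^{1/\gamma}\int_0^\infty u^{-\gamma}\ln(1+u^{\gamma/2})\,du=C_\gamma\eta^{1-2/\gamma}(D/N)^{1/\gamma}.\tag{6}$$

Apply Theorem 4.1 with $\eta_l=2^lN^{-1/2}\le1$ and $\epsilon_l=2^{-l-1}\epsilon$, for $l\ge0$. The extra confidence term $C(l+1)/(N\eta_l)$ is at most $C\psi_{\eta_l}(1/N)\le C\Psi_N(d,\eta_l)$. Hence, simultaneously for all $\eta\in[N^{-1/2},1]$,

$$|\mathrm Ef-\mathrm E_Nf|\le\eta L(f)+B_\eta,\qquad B_\eta:=C_\gamma\eta^{1-2/\gamma}(D/N)^{1/\gamma}+\frac{Cx}{\eta N}.$$

Taking $\eta=\min\{1,\sqrt{D/N}\,L^{-\gamma/2}+\sqrt{x/(NL)}\}$ gives (5). An empirical minimizer has risk at most $(1+\eta)^2\inf_f\mathrm Ef+3B_\eta$, and the same choice of $\eta$ gives the last assertion. ∎

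Both exponents in (2) are improved. For $\gamma=3/2$, the bound $L^{1/8}N^{-1/2}+N^{-4/7}$ becomes $L^{1/4}N^{-1/2}+N^{-2/3}$.

### 4.3 Large-deviation Case

For $y\le1$, the order of $\psi_\eta(y)$ is

- $\sqrt y$, if $\eta\le\sqrt y$;
- $(y/\eta)\ln(e\eta^2/y)$, if $\sqrt y\le\eta\le1$;
- $y+y\ln(1/y)/\ln(1+\eta)$, if $\eta\ge1$.

Thus the cost of each scale falls from $\sqrt{d(t)/N}$ to $d(t)/N$ as the tolerated deviation grows. This confirms the intuition of Zhang [2013], provided that deviations are measured relative to the risk.

## 5 Small Values of the Generalization Gap

We now remove the relative term and ask two questions:

**(Q1)** How likely is it that $\Delta_N$ is much smaller than $N^{-1/2}$?

**(Q2)** How many points must be deleted from a typical sample to make the gap that small?

In Theorems 5.1 and 5.2 and their proofs, constants may depend on $D$ and $\gamma$.

### 5.1 Answer to Question Q1

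Put $\lambda(k)=1$ if $\gamma\ne1$, and $\lambda(k)=\ln(ek)$ if $\gamma=1$.

**Theorem 5.1** *Let $\mathcal H$ have profile $Dt^{-\gamma}$ with $0<\gamma<2$. For every $P$ and all $1\le k\le N$,*

$$\Pr\Big\{\Delta_N\le C\,r_N(k)+\frac{C\lambda(k)}N\Big\}\ge e^{-k}.$$

For $\gamma>1$, the second term is absorbed by the first.

### 5.2 Answer to Question Q2

**Theorem 5.2** *Let $\mathcal H$ have profile $Dt^{-\gamma}$ with $1<\gamma<2$, and let $1\le k\le N/4$. With probability at least $1-\epsilon$, there is a set $S$ with $|S|\ge N-\sqrt{kN}$ and*

$$\sup_{f\in\mathcal F}|\mathrm Ef-P_Sf|\le C\,r_N(k)+\frac{C\ln(2/\epsilon)}{\sqrt{kN}}.$$

Thus any deletion budget of larger order than $\sqrt N$ gives the rate $o(N^{-1/2})$, and any fixed fraction gives $N^{-1/\gamma}$. The set $S$ depends on $P$, and we make no claim about computing it.

### 5.3 Matching Lower Bounds

**Theorem 5.3** *Suppose that $\mathcal H$ $t$-shatters $m$ points, where $m\le N$ is even. Let $P$ be uniform on these points, and let $0\le k\le2^{-16}m$. With probability at least $1-e^{-m/64}$, each of*

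$$\Delta_N,\qquad\min_{|S|\ge N-\sqrt{kN}}\ \sup_{f\in\mathcal F}|\mathrm Ef-P_Sf|,\qquad\sup_{f\in\mathcal H}\Big(|\mathrm Ef-\mathrm E_Nf|-\sqrt{k/N}\,\mathrm E|f|\Big)$$

*is at least $\frac t{128}\sqrt{m/N}$.*

**Proof.** Replacing the shattering functions $f_\sigma$ by $(f_\sigma-f_{-\sigma})/2$ makes all levels zero. On the $m$ points, their convex hull has support function at least $t\|\cdot\|_1$, so it contains $[-t,t]^m$.

Pair the points and put $\mu=N/m\ge1$. Condition on the number $n_i$ of samples in each pair. The differences $Y_i$ between the two counts in each pair are then independent sums of $n_i$ signs, and

$$N\|P_N-P\|_1\ge\sum_{i\le m/2}\max\{|Y_i|,|n_i-2\mu|\}.$$

Each term is at least $\sqrt\mu/2$ with probability at least $3/16$. This is automatic if $n_i<\mu$, and follows from the Paley–Zygmund inequality otherwise. By Hoeffding's inequality, at least $m/32$ terms are that large, except with probability $e^{-m/64}$. In that case $\|P_N-P\|_1\ge\sqrt{m/N}/64$.

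Deletion moves $P_N$ by at most $2\sqrt{k/N}\le\sqrt{m/N}/128$ in $\ell_1$. Testing against the vertices of $[-t,t]^m$ proves all three bounds. ∎

If $2N$ points are $t$-shattered and $P$ is uniform on them, every subsample misses half of the points and has gap at least $t$. So when $\operatorname{fat}(\mathcal H,t)\asymp t^{-\gamma}$, no choice of points from the support improves on $N^{-1/\gamma}$ for all $P$.

## 6 Asymptotic Convergence

The preceding results combine into a characterization that applies to each individual class.

**Theorem 6.1** *Let $1<\gamma<2$. The following are equivalent, where each constant $C$ may depend on $\mathcal F$ and $\gamma$, and (b)–(d) are required for all $P$, $N$ and $1\le k\le N/4$.*

*(a) $\sup_N\ln\mathcal N_1(\mathcal H,\xi,N)\le C\xi^{-\gamma}$ for all $\xi>0$.*

*(b) $\Pr\{\Delta_N\le Cr_N(k)\}\ge e^{-k}$.*

*(c) With probability at least $1/2$, deleting at most $\sqrt{kN}$ samples makes the gap at most $Cr_N(k)$.*

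*(d) With probability at least $1/2$, every $f\in\mathcal H$ satisfies $|\mathrm Ef-\mathrm E_Nf|\le\sqrt{k/N}\,\mathrm E|f|+Cr_N(k)$.*

**Proof.** By (1), and by (3) with $s=1$, condition (a) is equivalent to $\operatorname{fat}(\mathcal H,t)=O(t^{-\gamma})$. Note that $(kN)^{-1/2}\le r_N(k)$. Hence (b), (c) and (d) follow respectively from Theorem 5.1, Theorem 5.2, and Theorem 4.1 with (6).

Conversely, suppose that an even number $m\ge2^{16}$ of points is $t$-shattered. Apply Theorem 5.3 with $N=m$ and $k=2^{-16}m$. Its exceptional probability is less than $\min(e^{-k},1/2)$. Each of (b)–(d) therefore gives $t\le Cm^{-1/\gamma}$, which implies (a). ∎

Solving for $k$ in Theorem 5.1 and for $m$ in Theorem 5.3 gives the exact order of the small deviation exponent.

**Corollary 6.2** *Suppose that $\operatorname{fat}(\mathcal H,t)\asymp t^{-\gamma}$ on $(0,1]$ with $1<\gamma<2$. Then, with constants depending on the class,*

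$$-\ln\inf_P\Pr\{\Delta_N\le\xi\}\asymp(\sqrt N\,\xi)^{-\frac{2\gamma}{2-\gamma}}\qquad\text{for }CN^{-1/\gamma}\le\xi\le cN^{-1/2}.$$

In particular, a bound of order $N^{-1/\gamma}$ on the gap holds with worst-case probability $e^{-\Theta(N)}$.

For example, a class of VC dimension $v\ge2$ satisfies (a) with $\gamma=2v/(v+1)$ [Van der Vaart and Wellner, 1996, Section 2.6]. Its gap is therefore $O(k^{-1/(2v)}N^{-1/2})$ with probability at least $e^{-k}$, and also after $\sqrt{kN}$ deletions from a typical sample. The endpoint $k\asymp N$ is the rate of Matoušek's [1995] point sets.

## 7 Conclusion

The rate $N^{-1/\gamma}$ with $\gamma<2$ cannot hold for the gap at a fixed confidence level. It does hold up to a relative error, on an event of exponentially small probability, and after deleting a small fraction of the sample. For $1<\gamma<2$, the entropy of the hull determines all three trade-offs. Our lower bounds are worst-case over distributions, and the corresponding characterization for a fixed distribution is left open.

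## Appendix A: Proofs

We use Dudley's entropy bound, the minimax theorem and the following published results. Here $|\cdot|$ is the Euclidean norm, $B_2$ is its unit ball, and $\|x\|_V=\sup_{v\in V}\langle x,v\rangle$.

- **(T1)** If $V\subset\mathbb R^n$ is bounded, convex and symmetric, then $\ln\mathcal N(B_2,Cu,\|\cdot\|_V)\le C\ln\mathcal N(V,u,|\cdot|)$ for all $u>0$ [Artstein et al., 2004].
- **(T2)** If $\theta,p\in(0,1/2]$ and $\theta^2Np\ge3$, then $\Pr\{\mathrm{Bin}(N,p)\le(1-\theta)Np\}\ge e^{-9\theta^2Np}$ [Klein and Young, 2015].
- **(T3)** Multinomial counts are negatively associated [Joag-Dev and Proschan, 1983].
- **(T4)** Fix a seminorm on $\mathbb R^N$. If every subset of the coordinates is the support of a $\{0,\pm1\}$-vector of seminorm at most $h$, then every point of $[0,1]^N$ is within $2h$ of $\{0,1\}^N$ [Lovász et al., 1986].

### A.1 Proof of Theorem 3.1

The first lemma modifies the separation lemma of Rudelson and Vershynin [2006] so that it retains the variance.

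**Lemma A.1** *There is an absolute constant $\kappa\ge1$ with the following property. Let $X,X'$ be i.i.d. with finitely many values. If $\mathbb E(X-X')^4>\kappa t^2\,\mathbb E(X-X')^2$, then some integer $a$ satisfies*

$$\sqrt{\Pr\{X\le2ta\}}+\sqrt{\Pr\{X\ge2t(a+1)\}}>1.$$

**Proof.** Scale so that $2t=1$, and suppose that no such $a$ exists. With $p_a=\Pr\{X>a\}$, we have $\sqrt{p_{a+1}}\le1-\sqrt{1-p_a}\le p_a$. If $\mu$ is a median, it follows that $p_{a+1}\le p_a/2$ for integers $a\ge\mu$. For $Y=(X-\mu)_+$ and integers $j\ge0$,

$$\Pr\{Y>j+2\}\le p_{\lceil\mu\rceil+1+j}\le2^{-j}\Pr\{Y>1\}\le2^{-j}\,\mathbb EY^2.$$

Hence $\mathbb EY^4\le\big(4+\sum_j(j+3)^42^{-j}\big)\mathbb EY^2$. The same argument applies to $-X$. Since the mean is within one standard deviation of $\mu$,

$$\mathbb E(X-X')^4\le16\,\mathbb E(X-\mu)^4\le C\,\mathbb E(X-\mu)^2\le C\,\mathbb E(X-X')^2.$$

This contradicts the hypothesis if $\kappa$ is large. ∎

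Call $h$ *$(t,s)$-flat* if $Qh^4\le\kappa t^2Qh^2+st^4$. Such a function satisfies

$$\|h^2\|_{L_2(Q)}\le Ct^2,\qquad Qh^2\le C\,Q\min(h^2,t^2)+st^2.\tag{7}$$

The first bound follows from $Qh^2\le\sqrt{Qh^4}$. The second follows from $h^2\le\min(h^2,2\kappa t^2)+h^4/(2\kappa t^2)$.

**Lemma A.2** *Let $T$ be a finite class bounded in absolute value by $Rt$, where $R\ge2$. If no difference of two distinct members is $(t,s)$-flat, then $\ln|T|\le C\operatorname{fat}(T,t)\ln(R/s)$.*

**Proof.** Assume $|T|\ge2$, and draw $n=\lceil CR^8s^{-2}\ln|T|\rceil$ points from $Q$. By Hoeffding's inequality and a union bound, some outcome satisfies

$$\sum_{i\le n}\big(h^4-\kappa t^2h^2\big)(\mathbf z_i)>0\quad\text{for every difference }h\text{ of distinct members}.\tag{8}$$

For nonempty $S\subset T$, let $\Sigma(S)$ count the pairs $(I,a)$, with $I\subset\{1,\dots,n\}$ and $a\in\mathbb Z^I$, such that $S$ $t$-shatters $(\mathbf z_i)_{i\in I}$ at the levels $(2a_i+1)t$. The empty pair is included.

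We show by induction that $\Sigma(S)\ge\sqrt{|S|}$. This is clear for singletons. If $|S|\ge2$, average (8) over pairs from $S$ and apply Lemma A.1. We obtain an index $i$ and an integer $a$ such that

$$S_-=\{f\in S:f(\mathbf z_i)\le2ta\},\qquad S_+=\{f\in S:f(\mathbf z_i)\ge2t(a+1)\}$$

satisfy $\sqrt{|S_-|}+\sqrt{|S_+|}>\sqrt{|S|}$. Both sets are therefore nonempty. A pair counted for both cannot involve $i$. Adjoining $(i,a)$ to it gives a pair counted for $S$ but for neither $S_-$ nor $S_+$. Thus $\Sigma(S)\ge\Sigma(S_-)+\Sigma(S_+)$, which completes the induction.

In particular, $v:=\operatorname{fat}(T,t)\ge1$. We may assume $y:=\ln|T|/v>1$, so that $n>v$. Each coordinate has at most $R$ possible levels, and hence $\sqrt{|T|}\le(enR/v)^v$. This gives $y\le2\ln(CR^9s^{-2}y)$, and so $y\le C\ln(R/s)$. ∎

**Proof of Theorem 3.1.** All norms are in $L_2(Q)$. Put $t_j=2^jt$ and $R_j=2\cdot4^j/\sqrt s$, and choose $J\ge0$ with $R_Jt_J\ge1$.

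We refine a partition of $\mathcal F(t,s)$ in stages $j=J,\dots,0$. At the start of stage $j$, each cell has a center function $\phi$. For $f$ in the cell, let $\tilde f$ be $f-\phi$ clipped to $[-R_jt_j,R_jt_j]$. We maintain a bound

$$\|f-\phi-\tilde f\|\le e_j.$$

Initially there is one cell, $\phi=0$ and $e_J=0$.

In each cell, choose a maximal family whose clipped versions have no $(t_j,s)$-flat pairwise difference. By Lemma A.2, the logarithm of its size is at most $C(j+1)\ln(e/s)\operatorname{fat}(\mathcal F,t_j)$. Assign each $f$ to a member $g$ for which $h=\tilde f-\tilde g$ is flat. The functions assigned to $g$ form a new cell with center $\phi+\tilde g$.

For $j\ge1$, put $M=R_{j-1}t_{j-1}$. Pointwise,

$$\big(|f-\phi-\tilde g|-M\big)_+\le|f-\phi-\tilde f|+h^2/M.$$

By (7), we may take $e_{j-1}=e_j+Ct_j^2/M\le e_j+C2^{-j}t\sqrt s$. Hence $e_0\le Ct\sqrt s$.

At stage $0$ we have $|h|\le|f-g|$ with $f,g\in\mathcal F(t,s)$, so (7) gives $\|h\|\le Ct\sqrt s$. Therefore $\|f-g\|\le2e_0+\|h\|\le Ct\sqrt s$. The functions selected at stage $0$ form the cover, and multiplying the counts over the stages gives (3). ∎

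### A.2 Proof of Theorem 3.2

Write $\psi=\psi_\eta$ and $\rho=\eta/\ln(1+\eta)$. Norms $\|\cdot\|$ are in $L_2(Q)$.

*Step 1: one function.* Let $a$ be the Euclidean norm of $h$ on one block, and let $Y$ be the chosen value minus the block average. Then $|Y|\le a$ and $\mathbb EY^2\le a^2/K$. Bennett's [1962] bound gives

$$\ln\mathbb Ee^Y\le\min\Big\{a,\frac{e^a-1-a}K\Big\}\le\frac{2a^2}{\ln K},$$

where we use the first entry if $a\ge\frac12\ln K$ and the second otherwise. The values $a^2$ sum over the blocks to $KN\|h\|^2$, and $K/\ln K\le C\rho$. Also $|\widehat Qh-Qh|\le\sqrt K\|h\|$ always holds. By the Chernoff bound, with probability at least $1-2e^{-u}$,

$$|\widehat Qh-Qh|\le C\|h\|\min\big\{\sqrt{1+\eta},\sqrt{\rho u/N}\big\}.\tag{9}$$

*Step 2: an elementary inequality.* For $0<s\le1$ and $y>0$,

$$\min\big\{\sqrt{(1+\eta)s},\sqrt{\rho ys\ln(e/s)}\big\}\le C\big(\sqrt{\eta s\psi(y)}+\psi(y)\big).\tag{10}$$

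If $y\ge1$, use the first entry. If $\eta^2\le y<1$, use $\rho\le2$, $s\ln(e/s)\le1$ and $\psi(y)\ge\sqrt y/2$. In the remaining case, apply $s\ln(e/s)\le s\ln(1/s_0)+s_0$ with $s_0=y/\eta^2$. This bounds the square of the second entry by $2\eta s\psi(y)+3\psi(y)^2$.

*Step 3: chaining.* Restrict $\mathcal F$ to the $KN$ points. For $i\ge0$, put

$$t_i=2^{-i},\qquad d_i=\min(d(t_i),KN),\qquad H_i=\sum_{j=0}^i(j+1)d_{i-j}.$$

The sequence $H_i$ is nondecreasing, and $H_i\ge i+1$. For each integer $m\ge0$, Theorem 3.1 gives a $Ct_i2^{-m/2}$-cover $T_{i,m}$ of $\mathcal F(t_i,2^{-m})$ with $\ln|T_{i,m}|\le CH_i(m+1)$.

For $f\ne0$, put $s_i=Q\min(1,f^2/t_i^2)$ and $m_i=\lfloor\log_2(1/s_i)\rfloor$. Let $\pi_if$ be a nearest point of $T_{i,m_i}$, and let $\pi_{-1}f=0$. For $i\ge1$ we have $s_{i-1}\le s_i\le4s_{i-1}$, and hence $m_i\le m_{i-1}\le m_i+2$. Also $\|f\|^2=s_0$.

It follows that the link $\pi_if-\pi_{i-1}f$ has norm at most $Ct_i\sqrt{s_i}$. It lies in a set determined by $(i,m_i)$ with at most $\exp(CH_i(m_i+1))$ elements. The links sum to $f$.

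Apply (9) to every element of the set indexed by $(i,m)$, with $u=C'H_i(m+1)+x$. For large $C'$, the total failure probability is at most $e^{-x}$. Put $b=x/(N\ln(1+\eta))$. Using $m_i+1\le2\ln(e/s_i)$ and (10), we obtain for all $f$

$$\begin{aligned}|\widehat Qf-Qf|&\le C\sum_it_i\Big(\sqrt{\eta s_i\psi(H_i/N)}+\psi(H_i/N)+\sqrt{\eta s_ib}\Big)\\&\le\frac\eta{16}\sum_it_is_i+C\sum_it_i\psi(H_i/N)+Cb.\end{aligned}$$

Pointwise, $\sum_i\min(t_i,f^2/t_i)\le4|f|$, so $\sum_it_is_i\le4Q|f|$. Finally, subadditivity gives

$$\sum_it_i\psi(H_i/N)\le\sum_{j\ge0}(j+1)2^{-j}\sum_{l\ge0}t_l\psi(d_l/N)\le8\Psi_N(d,\eta).\qquad∎$$

### A.3 Proof of Theorem 4.1

The classes of positive parts and of negative parts both have profile $d$, and $L(f_+)+L(f_-)\le L(f)$. We may therefore assume that all functions are nonnegative.

Complete each sample point to a block by adding $K-1$ independent ghost points, and set

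$$U=\sup_f\Big(|P_Nf-Qf|-\frac\eta4Qf\Big).$$

By exchangeability within the blocks, replacing $P_N$ by $\widehat Q$ does not change the law of $U$. Theorem 3.2 then gives $\mathbb Ee^{(U-A)/(2b)}\le2$, with $A=C\Psi_N(d,\eta)$ and $b=C/(N\ln(1+\eta))$.

Given the original sample, $Qf$ has mean $Pf+(P_Nf-Pf)/K$. Since $K\ge\max(2,\eta)$,

$$\mathbb E[U\mid\mathbf z_1,\dots,\mathbf z_N]\ge\frac14\sup_f\big(|P_Nf-Pf|-\eta Pf\big).$$

Jensen's and Markov's inequalities now give (4). For $\eta\le1$, apply (4) with $\eta/2$, insert $Pf\le L(f)+|P_Nf-Pf|$, and rearrange. ∎

### A.4 Proof of Theorem 4.2

For $\eta\ge N^{-1/2}$, we have $1/(N\ln(1+\eta))\le C\psi_\eta(1/N)\le C\Psi_N(d,\eta)$. Integrating the tail bound (4) proves the upper bound.

*One scale.* Let $1\le m\le N/64$ be an integer. Take $P$ uniform on $M=mb$ atoms, arranged in $m$ groups of size $b$. Let $\mathcal G_m$ consist of the indicators of sets of at most $m$ atoms. We choose $b$ so that

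$$\mathbb E\sup_{g\in\mathcal G_m}\big(\pm(Pg-P_Ng)-\eta Pg\big)\ge c\,\psi_\eta(m/N),\tag{11}$$

with sign $+$ if $\eta\le1/8$ and sign $-$ otherwise.

In each case below, an atom is *good* with a probability $p$ that satisfies $bp\ge c$. By (T3), each group then contains a good atom with probability at least $1-(1-p)^b\ge c$. So it suffices that each good atom contributes at least $c\psi_\eta(m/N)/m$.

If $\eta\le1/8$, put

$$\theta=4\max(\eta,\sqrt{m/N}),\quad y=\theta^2N/m\ge16,\quad u=3+\tfrac1{40}\ln y,\quad b=\lfloor y/u\rfloor.$$

Call an atom good if its count is at most $(1-\theta)N/M$. Since $\theta^2N/M\in[u,2u]$, (T2) gives $bp\ge ye^{-18u}/(2u)\ge c$. A good atom contributes at least $\theta/(2M)\ge\theta u/(2my)$. Checking the two cases in the definition of $\theta$ shows that $\theta u/y\ge c\psi_\eta(m/N)$.

If $\eta>1/8$, put

$$l=1+\Big\lfloor\frac{\ln(N/m)}{\ln(8e(1+\eta))}\Big\rfloor,\qquad b=\Big\lceil\frac{2(1+\eta)N}{lm}\Big\rceil.$$

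Then $l/4\le(1+\eta)N/M\le l/2$. Call an atom good if its count is at least $l$. We have

$$p\ge\binom NlM^{-l}(1-1/M)^N\ge(4e(1+\eta))^{-l},$$

and $l\le2^{l-1}$ gives $bp\ge1/(2e)$. A good atom contributes at least $l/(2N)$, and $ml/N\ge c\psi_\eta(m/N)$. This proves (11).

*All scales.* Put $d_i=\min(d(2^{-i}),N)$. When $d_i\ge64$, let $m_i$ be the largest power of two not exceeding $d_i/64$. Let $I$ contain the first index at which each value of $m_i$ occurs. Subadditivity gives

$$\Psi_N(d,\eta)\le\sum_{i\ge0}2^{-i}\psi_\eta(d_i/N)\le C\psi_\eta(1/N)+C\sum_{i\in I}2^{-i}\psi_\eta(m_i/N).\tag{12}$$

The class $\mathcal G_1$ has profile $d$ and accounts for the first term. For the second term, take the product of the spaces above and the functions

$$f=\sum_{i\in I}2^{-i-1}g_i,\qquad g_i\in\mathcal G_{m_i},$$

where $g_i$ acts on the $i$-th factor. The supremum in (11) is additive over the factors, so this class accounts for the sum in (12).

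It remains to check its profile. Suppose that $n\ge1$ points are $t$-shattered, with $2^{-i-1}<t\le2^{-i}$. The terms with index above $i$ sum to less than $t$. Distinct sign patterns therefore require distinct restrictions of $(g_j)_{j\le i}$, and in particular $m=m_i$ is defined. If $n\ge m$, Sauer's lemma gives

$$2^n\le\prod_{a\ge0}(en2^a/m)^{m2^{-a}}=(2en/m)^{2m}.$$

Hence $n<13m\le d(t)$. Taking the better of the two classes completes the proof. ∎

### A.5 Proof of Theorem 5.1

We use partial coloring [Beck, 1981] and halving [Matoušek et al., 1993], and keep track of the probability of every step. Put $\beta=1/\gamma-1/2$. Let $\sigma,\sigma'$ denote independent uniform sign vectors.

Call a convex symmetric set $V\subset[-1,1]^n$ *regular* if its projection $V'$ on any $m$ coordinates satisfies

$$\ln\mathcal N(V',t\sqrt m,|\cdot|)\le Ct^{-\gamma}\qquad\text{for all }t>0.$$

By (3) with $s=1$, the restriction of $\mathcal H$ to any $n$ points is regular. So is the set of vectors $\big((f(\mathbf z_l)-f(\mathbf z_l'))/2\big)_{l\le n}$ with $f\in\mathcal H$, because a cover on the $2n$ points induces a cover of these vectors.

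**Lemma A.3** *If $V\subset[-1,1]^n$ is regular and $u\ge1$, then*

$$\Pr\{\|\sigma-\sigma'\|_V\le C\sqrt n\,u^{-\beta}\}\ge e^{-C_1u}.$$

**Proof.** Put $t=u^{-1/\gamma}$ and $\delta=\sqrt n\,u^{-\beta}=t\sqrt{nu}$. Take a $t\sqrt n$-cover $T$ of $V$ with $\ln|T|\le Cu$. With probability at least $3/4$, every $w\in T$ satisfies $\langle\sigma,w\rangle\le C\sqrt u\,|w|$.

By Dudley's bound, the expected supremum of $\langle\sigma,\cdot\rangle$ over $2V\cap t\sqrt nB_2$ is at most $C\sqrt n\,t^{1-\gamma/2}=C\delta$. Hence, with probability at least $1/2$,

$$\langle\sigma,v\rangle\le C\sqrt u\,|v|+C\delta\qquad\text{for all }v\in V.$$

On this event, the minimax theorem provides $y\in C\sqrt uB_2$ with $\|\sigma-y\|_V\le C\delta$. By (T1), the ball $C\sqrt uB_2$ is covered by $M\le e^{Cu}$ balls of $\|\cdot\|_V$-radius $C\delta$.

Thus at least half of all sign vectors can be divided into $M$ sets of diameter $C\delta$. By the Cauchy–Schwarz inequality, $\sigma$ and $\sigma'$ lie in the same set with probability at least $1/(4M)$. ∎

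**Lemma A.4** *If $V\subset[-1,1]^n$ is regular and $1\le k\le n$, then*

$$\Pr\{\|\sigma\|_V\le C\sqrt n\,k^{-\beta}+C\lambda(k)\}\ge e^{-Ck}.$$

**Proof.** Put $c_1=1/(8C_1+8)$ and $k_j=\max\{1,k/(j+1)^2\}$. Choose $J\le C\ln(ek)$ with $(3/4)^{J/2}\le k^{-\beta}$.

Generate signs in rounds $j=0,\dots,J-1$. In round $j$, draw a fresh copy of $(\sigma-\sigma')/2$ on the $m_j$ unassigned coordinates, and keep its nonzero entries. Stop early if $m_j<1/c_1$. At the end, fill the remaining coordinates with independent signs. The stopping rule depends only on the positions of the zeros, so the resulting vector is uniform.

Put $u_j=\min(k_j,c_1m_j)\ge1$. Call round $j$ successful if its vector has seminorm at most $C\sqrt{m_j}\,u_j^{-\beta}$ and $m_{j+1}\le3m_j/4$. By Lemma A.3 and Hoeffding's inequality, the conditional probability of success is at least

$$e^{-C_1u_j}-e^{-m_j/8}\ge\tfrac12e^{-C_1k_j}.$$

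If all rounds succeed, at most $nk^{-2\beta}+1/c_1$ coordinates remain. By Dudley's bound, filling them adds at most $C(\sqrt n\,k^{-\beta}+1)$ with probability at least $1/2$. Since $J+\sum_{j<J}k_j\le Ck$, all these events occur together with probability at least $e^{-Ck}$.

In that case the rounds contribute at most

$$C\sqrt n\,k^{-\beta}\sum_j(3/4)^{j/2}(j+1)^{2\beta}+C\sum_{j:\,c_1m_j<k}m_j^{1-1/\gamma}.$$

The first sum converges. The positive integers $m_j$ decrease geometrically, so the second sum is $O(1)$ for $\gamma<1$ and $O(\ln(ek))$ for $\gamma=1$. For $\gamma>1$, it is at most $Ck^{1-1/\gamma}\le C\sqrt n\,k^{-\beta}$. ∎

**Proof of Theorem 5.1.** Keep $J$ and $k_j$ as above, and draw $2^JN$ i.i.d. points. By symmetrization and Dudley's bound, their gap is at most $C(2^JN)^{-1/2}\le Cr_N(k)$ with probability at least $1/2$.

For $j=J-1,\dots,0$, pair consecutive surviving points and keep one point of each pair by a fair coin. With $n=2^jN$, this changes the empirical mean of $f$ by

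$$\frac1n\sum_{l\le n}\sigma_l\,\frac{f(\mathbf z_l)-f(\mathbf z_l')}2.$$

By Lemma A.4, with conditional probability at least $e^{-Ck_j}$, this change is uniformly at most

$$C2^{-j/2}(j+1)^{2\beta}r_N(k)+C2^{-j}\lambda(k)/N.$$

These bounds are summable in $j$, and the last $N$ survivors are an i.i.d. sample from $P$. The asserted bound therefore holds with probability at least $e^{-C_2k}$, for some $C_2\ge1$.

For $k\ge C_2$, apply this with $k/C_2$ in place of $k$. For $k<C_2$, use $\Pr\{\Delta_N\le CN^{-1/2}\}\ge1/2$. ∎

### A.6 Proof of Theorem 5.2

For a signed measure $\mu$, write $\|\mu\|=\sup_{f\in\mathcal H}|\mu f|$. Put $\eta=\frac12\sqrt{k/N}$. By Theorem 4.1 and (6), with probability at least $1-\epsilon$,

$$\sup_{f\in\mathcal H}\big(Pf-P_Nf-\eta P_N|f|\big)\le B:=Cr_N(k)+\frac{C\ln(2/\epsilon)}{\sqrt{kN}}.$$

The expression in parentheses is the minimum of $Pf-\frac1N\sum_nw_nf(\mathbf z_n)$ over $w\in[1-\eta,1+\eta]^N$. By the minimax theorem and the symmetry of $\mathcal H$, one such $w$ satisfies

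$$\Big\|\sum_nw_n\delta_{\mathbf z_n}-NP\Big\|\le NB.$$

Lemma A.4 with $k=n$ shows that every subsample has a signing of seminorm at most $h=CN^{1-1/\gamma}$. By (T4), we can round $w/(1+\eta)\in[1-2\eta,1]^N$ to the indicator of a set $S$, with error at most $2h$.

Since $1\in\mathcal H$, we have $|S|\ge(1-2\eta)N-2h$. Adding at most $2h+1$ indices ensures that $|S|\ge N-\sqrt{kN}\ge N/2$. We then have

$$\Big\|\,|S|P_S-\frac N{1+\eta}P\Big\|\le NB+4h+1.$$

Testing with $f=1$ bounds $\big||S|-N/(1+\eta)\big|$ by the same quantity. Therefore $\|P_S-P\|\le4B+CN^{-1/\gamma}$, and $N^{-1/\gamma}\le r_N(k)$. ∎
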